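# Asymptotically universally optimal designs for polynomial regression with stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial regression of degree $n$ on $[-1,1]$ is studied for errors with covariance $\rho(\lambda(u-v))$, where the spectral density $S$ of $\rho$ decays like $|\omega|^{-2s}$. Let $n\to\infty$ with $\lambda=o(n^2)$. We prove that ordinary least squares with a suitable design asymptotically attains the covariance matrix of the best linear unbiased estimator (BLUE) based on the whole trajectory if and only if $s\le 1$ or $s$ is an integer. The design is explicit: its density is proportional to $1/S\big(n/(\lambda\sqrt{1-x^2})\big)$, with a modification at the end points for integer $s\ge1$. It is asymptotically optimal in the Loewner ordering. For $\lambda/n^2\to\infty$ a Beta design has the same property for every $s$. At the remaining scale $\lambda\asymp n^2$ no design attains the BLUE for the exponential kernel.

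## 1. Introduction

Consider the polynomial regression model

$$y(x)=\theta_0+\theta_1x+\dots+\theta_nx^n+\varepsilon(x),\qquad x\in[-1,1],\tag{1.1}$$

where $\varepsilon$ is a centered process with covariance kernel $K(u,v)=\rho(\lambda(u-v))$. Equivalently, a process with covariance function $\rho$ is observed on an interval of length $2\lambda$. The parameters are estimated by ordinary least squares (LSE), so that knowledge of $\rho$ can enter only through the design. We ask when the design alone can make the LSE as precise as the BLUE, and which design does so.

Asymptotic design theory for correlated errors goes back to Sacks and Ylvisaker (1966) and Bickel and Herzberg (1979). For the LSE the design problem is not convex. Dette, Pepelyshev and Zhigljavsky (2013) showed that a design is universally optimal, and its LSE is the BLUE, if the regression functions span an invariant subspace of the associated integral operator. In model (1.1) they verified this for the logarithmic kernel with the arcsine design and for power kernels with Beta designs.

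For other kernels the same authors (2014) computed "nearly" universally optimal designs numerically and found very high efficiencies. Later work reaches the precision of the BLUE by changing the estimator, using signed or matrix-valued weights or derivatives of the process [Dette, Pepelyshev and Zhigljavsky (2016, 2019)]. For fixed degree and long time series, Grenander (1954) proved efficiency of the LSE under short memory, and Dahlhaus (1995) proved efficiency of a weighted LSE under long memory.

The present paper treats general kernels and growing degree. Its central object is the density

$$w(x)\ \propto\ 1\Big/S\Big(\frac{n}{\lambda\sqrt{1-x^2}}\Big),\tag{1.2}$$

which gives the arcsine and Beta designs when $S$ is a power. Suppose that $S$ behaves like $|\omega|^{-2d}$ at zero and like $|\omega|^{-2s}$ at infinity. The results are as follows.

| Scale | Errors | Does some design asymptotically attain the BLUE? |
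|---|---|---|
| $\lambda/n^2\to0$ | $s\le1$ or $s$ an integer | yes, built from (1.2) (Theorem 3.1) |
| $\lambda/n^2\to0$ | all other $s$ | no (Theorem 4.1) |
| $\lambda\asymp n^2$ | exponential kernel | no (Theorem 4.2) |
| $\lambda/n^2\to\infty$ | every $s$ | yes, density $\propto(1-x^2)^{-d}$ (Theorem 3.2) |

For fixed $\lambda$ only the tail of $S$ matters in (1.2), as in the theory of kriging with a misspecified covariance [Stein (1999)]. For $n\lesssim\lambda\ll n^2$ the design depends on the shape of $S$. To our knowledge, neither formula (1.2) nor the condition on $s$ has appeared before.

Section 2 fixes the notation. The efficient designs are derived in Section 3 and the impossibility results in Section 4. Sections 5 and 6 contain examples and conclusions, and two auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Covariance kernels

Let $\rho(t)=\int e^{it\omega}S(\omega)\,d\omega$. The following assumption is made throughout.

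**(S)** The function $S$ is even, and it is continuous and positive on $(0,\infty)$. Moreover, $S(\omega)\sim c_0|\omega|^{-2d}$ as $\omega\to0$ and $S(\omega)\sim c_\infty|\omega|^{-2s}$ as $\omega\to\infty$, where $c_0,c_\infty>0$, $0\le d<1/2$ and $d\le s$.

The kernel is continuous if $s>1/2$ and singular otherwise. The density $S$ is fixed, while $\lambda$ may depend on $n\ge1$. Constants $C$ do not depend on $n$ or $\lambda$. We put $\sigma(\omega)=|\omega|^{2s}S(\omega)/c_\infty$, so that

$$\sigma(\infty)=1,\qquad \sigma(\omega)\asymp(1+\omega^{-2})^{-(s-d)}.\tag{2.1}$$

### 2.2. The efficiency of a design

A linear statistic is given by a real distribution $\mu$ supported in $[-1,1]$. Write $\hat\mu(\omega)=\mu(e^{i\omega x})$. After multiplying $K$ by a constant, which does not affect efficiencies, the variance of the statistic is

$$\|\mu\|^2=\int|AF\mu|^2\,d\omega,\qquad F\mu=|\omega|^{-s}\hat\mu,\quad A(\omega)=\sigma(\omega/\lambda)^{1/2}.$$

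Let $\mathcal H$ be the Hilbert space of all $\mu$ with finite variance. For fixed $\lambda$ its norm is equivalent to the Sobolev norm of order $-s$. Dilation and mollification show that $C_c^\infty(-1,1)$ is dense in $\mathcal H$.

Let $\mathcal P_n$ denote the polynomials of degree at most $n$, and let
$$Z=\{z\in\mathcal H: z(p)=0\text{ for all }p\in\mathcal P_n\}.$$
The BLUEs of the linear combinations $c^T\theta$ form the space $Z^\perp$; compare Kruskal (1968). The covariance matrix of the BLUE of $\theta$ is denoted by $D_*$.

Put $f(x)=(1,x,\dots,x^n)^T$. A design is a probability measure $\xi$ on $[-1,1]$ such that $M(\xi)=\int ff^Td\xi$ is nonsingular and $\mathcal P_n\xi=\{p\,\xi:p\in\mathcal P_n\}\subset\mathcal H$. Its LSE has covariance matrix

$$D(\xi)=M^{-1}(\xi)\iint K(u,v)f(u)f^T(v)\,\xi(du)\xi(dv)\;M^{-1}(\xi),$$

where the double integral is understood as a Gram matrix in $\mathcal H$. The LSEs of the combinations $c^T\theta$ form the space $\mathcal P_n\xi$, and $\mathcal H$ is the direct sum of $\mathcal P_n\xi$ and $Z$. Each BLUE is the orthogonal projection of the corresponding LSE onto $Z^\perp$. Hence

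$$\operatorname{eff}(\xi):=\min_{c\ne0}\frac{c^TD_*c}{c^TD(\xi)c}=1-\gamma^2(\mathcal P_n\xi),\qquad \gamma(U):=\sup_{\mu\in U,\,z\in Z}\frac{|\langle\mu,z\rangle|}{\|\mu\|\,\|z\|}.\tag{2.2}$$

If $\operatorname{eff}(\xi)\to1$, this projection is a bijection of $\mathcal P_n\xi$ onto $Z^\perp$ which moves each $\mu$ by $o(\|\mu\|)$.

For every design $\eta$ we have $\operatorname{eff}(\xi)D(\xi)\le D_*\le D(\eta)$ in the Loewner ordering. Designs with $\operatorname{eff}(\xi)\to1$ are therefore asymptotically universally optimal. In particular, their $D$-, $A$-, $E$- and $c$-efficiencies all tend to one.

### 2.3. Power spectra

Put $\nu=1/2-s$ and $w_s(x)=(1-x^2)^{-s}$. For integers $k\ge2s$ define a distribution $e_k$ and a polynomial $u_k$ of exact degree $k$ by

$$e_k(u)=\frac{2^{-k-\nu}\sqrt{k+\nu}}{\sqrt\pi\,\Gamma(k+1-s)}\int_{-1}^1u^{(k)}(x)(1-x^2)^{k-s}dx,\tag{2.3}$$

$$u_k(x)=2^{1-\nu}\sqrt{\pi(k+\nu)}\,\frac{\Gamma(k+2\nu)}{\Gamma(k+1)}\sum_{j\ge0}\frac{(-k)_j(k+2\nu)_j}{j!\,\Gamma(j+1-s)}\Big(\frac{1-x}2\Big)^j.\tag{2.4}$$

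Thus $u_k$ is a multiple of the Jacobi polynomial with parameters $(-s,-s)$. We use the following classical formulas; see Watson (1944), §§3.2, 3.3, 13.4–13.42, and Szegő (1975), §§4.22, 4.7. If $s<1/2$ they hold for all $k\ge0$.

By Poisson's integral, $\hat e_k(\omega)=i^k\sqrt{k+\nu}\,\omega^{-\nu}J_{k+\nu}(\omega)$. By the Weber–Schafheitlin integral, the functions $b_k=Fe_k$ are orthonormal in $L^2(\mathbb R)$, and

$$\int e^{-i\omega x}|\omega|^{-s}b_k(\omega)\,d\omega=u_k(x),\qquad |x|<1.\tag{2.5}$$

The recurrence relations are

$$\frac{b_k}{\omega}=\frac1{2i\sqrt{k+\nu}}\Big(\frac{b_{k+1}}{\sqrt{k+1+\nu}}-\frac{b_{k-1}}{\sqrt{k-1+\nu}}\Big)\qquad(k\ge 2s+1),\tag{2.6}$$

$$xe_k=\alpha_ke_{k-1}+\beta_ke_{k+1},\qquad xu_k=\alpha_{k+1}u_{k+1}+\beta_{k-1}u_{k-1},\tag{2.7}$$

where terms with index $-1$ are omitted and
$$\alpha_k=\frac{k}{2\sqrt{(k+\nu)(k+\nu-1)}},\qquad\beta_k=\frac{k+2\nu}{2\sqrt{(k+\nu)(k+\nu+1)}}.$$

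It follows from (2.5), by density, that

$$\int F\mu\;\bar b_k\,d\omega=\mu(u_k),\qquad\mu\in\mathcal H,\ k\ge 2s.\tag{2.8}$$

In particular $e_j(u_k)=\delta_{jk}$. For $n\ge2s$ we also have

$$Fz=\sum_{k>n}z(u_k)\,b_k,\qquad z\in Z.\tag{2.9}$$

Indeed, $Fz\in L^2$ because $\hat z(\omega)=O(\omega^{n+1})$ at zero. As $A$ is bounded, $z-\sum_{k>n}z(u_k)e_k$ is an element of $\mathcal H$. It annihilates all polynomials and is therefore zero.

Now suppose that $s<1$ or that $s$ is an integer. Then the norm $\ell_k$ of $u_k$ in $L^2(w_s)$ is given by
$$\ell_k^2=2\pi\,\Gamma(k+1-2s)/\Gamma(k+1),$$
and we put $p_k=u_k/\ell_k$. For $s<1$ these are the orthonormal Gegenbauer polynomials, and we add those of degree below $2s$. For integer $s$ they are $(1-x^2)^s$ times the orthonormal polynomials of the weight $(1-x^2)^s$. In both cases $(p_k)$ is an orthonormal basis of $L^2(w_s)$. In this basis multiplication by $x$ is a symmetric tridiagonal matrix with zero diagonal. For large $k$ its off-diagonal entries are

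$$\sqrt{\alpha_k\beta_{k-1}}=\frac12\Big(1-\frac{\nu(\nu-1)}{(k+\nu)(k+\nu-1)}\Big)^{1/2}.\tag{2.10}$$

## 3. Asymptotically universally optimal designs

### 3.1. The main result

We normalize the function (1.2) as

$$w=w_s\,G^{-2},\qquad G(x)=\sigma\Big(\frac n{\lambda\sqrt{1-x^2}}\Big)^{1/2}.$$

For $s<1$ let $\xi_n$ be the probability measure with density proportional to $w$. It is a design, because bounded multiples of $w_s$ belong to $\mathcal H$ by the Sobolev embedding. For integer $s\ge1$ the function $w$ is not integrable, and we use the designs

$$\xi_{n,h}\ \propto\ w(x)\mathbf 1\{|x|\le1-sh\}\,dx+h^{-3s}\sum_{j=0}^{s-1}\big(\delta_{1-jh}+\delta_{-1+jh}\big).$$

**Theorem 3.1.** *Let $n\to\infty$ and $\lambda/n^2\to0$.*

*(a) If $0\le s<1$, then $\operatorname{eff}(\xi_n)\to1$.*

*(b) If $s$ is a positive integer, then $\lim_{h\to0}\operatorname{eff}(\xi_{n,h})$ exists for $n\ge2s$ and tends to one. Hence $\operatorname{eff}(\xi_{n,h_n})\to1$ whenever $h_n\to0$ fast enough.*

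The following heuristic, which is not used in the proof, suggests (1.2). Near a point $x$, the space $\mathcal P_n$ contains the frequencies up to $n/\sqrt{1-x^2}$. The integral operator defined by $K$ and $w$ multiplies the frequency $\omega$ by $w(x)S(\omega/\lambda)$. It should nearly preserve $\mathcal P_n$ if this factor is constant along the cut-off curve $|\omega|=n/\sqrt{1-x^2}$.

The proof rests on two lemmas, which are established in the Appendix.

**Lemma 3.1.** *For all $\mu\in\mathcal H$ and $p\in\mathcal P_n$,*
$$|\mu(p)|\le Cn^s\|\mu\|\Big(\int p^2w\,dx\Big)^{1/2}.$$

A *symbol of order $j$* is a smooth function $\psi$, possibly depending on $n$, which vanishes for $t\le c$ and satisfies $|\psi^{(i)}(t)|\le C_it^j$ for all $i\ge0$. Here $c>0$ and the $C_i$ are independent of $n$. A *step* is a symbol which does not depend on $n$, takes values in $[0,1]$ and equals one for large $t$.

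A symbol acts on $L^2(\mathbb R)$ by $\psi v=\sum_k\psi(k/n)\langle v,b_k\rangle b_k$, and on $L^2(w_s)$ in the same way with $p_k$ in place of $b_k$. It also defines an operator between the two spaces,

$$T_\psi v=\sum_k\psi(k/n)\langle v,b_k\rangle\,p_k.$$

The functions $A$ and $G$ act by multiplication.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1 the following statements hold.*

*(a) For every step $\chi$, $\|A^{\pm1}\chi A^{\mp1}-\chi\|\to0$ and $\|G^{\pm1}\chi G^{\mp1}-\chi\|\to0$.*

*(b) There is a function $\eta$ with $\eta(\delta)\to0$ as $\delta\to0$ such that*
$$\limsup_{n\to\infty}\|G^{\pm1}T_\psi A^{\mp1}-T_\psi\|\le\eta(\delta)$$
*for every symbol $\psi$ with $|\psi|\le2$ and support in $[1-2\delta,1+2\delta]$.*

*(c) If $\psi$ has order $-s$, then $\|G^{-1}T_\psi A\|$ is bounded in $n$.*

**Proof of Theorem 3.1.** In case (a) let $U=\{pw:p\in\mathcal P_n\}$. In case (b) let $U$ consist of all

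$$\mu=\mu_0+pw,\qquad \mu_0\in\operatorname{span}\{\delta^{(j)}_{\pm1}:j<s\},\quad p\in(1-x^2)^s\mathcal P_{n-2s}.$$

We first show that $\gamma(U)\to0$. In case (b) the term $\mu_0$ annihilates $p$ and all $p_k$. Put $q=G^{-1}p\in L^2(w_s)$. In both cases
$$\mu(u_k)=\ell_k\langle G^{-1}q,p_k\rangle,\qquad \mu(p)=\int p^2w\,dx=\|q\|^2.$$
Since $\ell_n\asymp n^{-s}$, Lemma 3.1 gives

$$\ell_n\|q\|\le C\|\mu\|.\tag{3.1}$$

Let $z\in Z$, $v=Fz$ and $g=Av$, so that $\|g\|=\|z\|$. Fix a small $\delta>0$ and a step $\chi$ which vanishes for $t\le1-\delta$ and equals one for $t\ge1$. By (2.9) we have $\chi v=v$. Hence, by Lemma 3.2(a),
$$g=A\chi A^{-1}g=A^{-1}\chi Ag+o(\|z\|).$$
Take the inner product with $AF\mu$ and use (2.8). With $\ell(t)=\ell_{nt}/\ell_n$ we obtain

$$\langle z,\mu\rangle=\ell_n\langle G^{-1}T_{\chi\ell}Ag,\,q\rangle+o(1)\|z\|\|\mu\|.\tag{3.2}$$

By Stirling's formula $\chi\ell$ is a symbol of order $-s$. Write $\chi=\chi_1+\chi_2$ with $\chi_2(t)=\chi(t-2\delta)$.

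The symbol $\chi_1\ell$ satisfies the conditions of Lemma 3.2(b). Up to an error of $(2\eta(\delta)+o(1))\|g\|\|q\|$, its contribution to the inner product in (3.2) therefore equals

$$\langle GT_{\chi_1\ell}A^{-1}g,\,q\rangle=\langle T_{\chi_1\ell}v,\,p\rangle=0.$$

The last equality holds because $v$ involves only indices $k>n$ and $p$ only indices $k\le n$.

For the second part put $\chi_3(t)=\chi(t-\delta)$. Then $\chi_3\chi_2=\chi_2$ and $\chi_3p=0$. The contribution of $\chi_2\ell$ equals
$$\langle G^{-1}T_{\chi_2\ell}Ag,\;G\chi_3G^{-1}q\rangle .$$
The first vector has norm $O(\|g\|)$ by Lemma 3.2(c). By Lemma 3.2(a) the second differs by $o(\|q\|)$ from $G^{-1}\chi_3Gq=G^{-1}\chi_3p=0$.

All estimates are uniform in $\mu$ and $z$. Together with (3.1) they yield $\limsup\gamma(U)\le C\eta(\delta)$. Letting $\delta\to0$ proves $\gamma(U)\to0$, and (a) follows from (2.2).

For (b) it remains to show that, for fixed $n$, the space $\mathcal P_n\xi_{n,h}$ has a basis which converges in $\mathcal H$ to a basis of $U$ as $h\to0$. Let $\xi'$ be the unnormalized measure defining $\xi_{n,h}$, and put $\pi_h=\prod_{j<s}((1-jh)^2-x^2)$. For $|x|\le1-sh$ we have $0\le\pi_h\le(1-x^2)^s$. Hence $x^i\pi_h\xi'\to x^i(1-x^2)^sw$ in $L^2$ for $i\le n-2s$.

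The Lagrange polynomials $L_i$ of the $2s$ atoms $x_i$ are $O(h^{1-s})$ on $[-1,1]$. Hence $h^{3s}L_i\xi'=\delta_{x_i}+O(h^{s+1})$ in total variation. The divided differences of these measures at the two end points converge in $\mathcal H$ to nonzero multiples of $\delta^{(j)}_{\pm1}$, $j<s$. This gives the required basis. ∎

**Remark 3.1.** If $s>1/2$, the matrix $D(\xi)$ is weakly continuous in $\xi$. The conclusion of Theorem 3.1 then also holds for the unweighted LSE computed from $N$ observations at quantiles of the design, provided that $N$ grows fast enough with $n$.

### 3.2. The shape of the density

The next result shows that the behaviour of (1.2) in the interior matters, and not only its order of growth at the end points.

**Proposition 3.1.** *Let $s<1$ and let $\lambda/n$ be constant, so that $w$ does not depend on $n$. Let $\xi$ have density proportional to $gw$, where $g$ is continuous and positive on $[-1,1]$. If $\operatorname{eff}(\xi)\to1$, then $g$ is constant.*

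**Proof.** Let $\pi_k$ be the orthonormal polynomials of $w$, and let $\Pi$ be the orthogonal projection of $L^2(w)$ onto $\mathcal P_n$. Since $w>0$ almost everywhere, a theorem of Máté, Nevai and Totik (1987) gives, for fixed $j\ge1$,
$$\int g\,\pi_n\pi_{n+j}\,w\,dx\to g_j:=\frac1\pi\int_0^\pi g(\cos\vartheta)\cos j\vartheta\,d\vartheta .$$

Take a polynomial $\tilde g$ with $|g-\tilde g|\le\epsilon$, and define $p\in\mathcal P_n$ by $\Pi(gp)=\Pi(\tilde g\pi_n)$. Then $\|p-\pi_n\|_{L^2(w)}\le C\epsilon$. For large $n$ the measure $\mu=gpw$ annihilates all polynomials of degree at most $n/2$. As $w\asymp w_s$, formula (2.9) for the degree $\lfloor n/2\rfloor$ gives $\|\mu\|\le Cn^{-s}$.

Both $\xi$ and $\xi_n$ have efficiency tending to one. Hence $\mu$ lies within $o(n^{-s})$ of $\mathcal P_n\xi_n$, and this space annihilates $\pi_{n+j}$. Lemma 3.1 for the degree $n+j$ yields $\mu(\pi_{n+j})\to0$. Therefore $|g_j|\le C\epsilon$ for every $\epsilon>0$, and $g_j=0$ for all $j\ge1$. ∎

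### 3.3. Long observation intervals

For fixed $n$ the next theorem is a continuous-time counterpart of the results of Grenander (1954) and Dahlhaus (1995). It allows every degree $n=o(\sqrt\lambda)$, and Theorem 4.2 shows that this range cannot be enlarged in general.

**Theorem 3.2.** *If $\lambda/n^2\to\infty$, then the design with density proportional to $(1-x^2)^{-d}$ has efficiency tending to one.*

**Proof.** We define $F$, $e_k$ and $b_k$ with $d$ in place of $s$, and normalize the variance as
$$\|\mu\|^2=\int|F\mu|^2\sigma_0(\omega/\lambda)\,d\omega,\qquad\sigma_0(\omega)=|\omega|^{2d}S(\omega)/c_0.$$
The function $\sigma_0$ is bounded and continuous, $\sigma_0(0)=1$, and $1/\sigma_0$ grows at most polynomially. By (2.3) and Rodrigues' formula, the LSEs form the span of $e_0,\dots,e_n$. Take $\mu$ in this span such that $v=F\mu$ has norm one in $L^2$.

We use the bound $J_a^2(\omega)\le C/\omega$ for $\omega\ge2a\ge0$ [Watson (1944), §13.74]. It gives $|v|^2\le\sum_{k\le n}|b_k|^2\le Cn^2/\omega^2$ for $|\omega|\ge3n^2$. Hence

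$$\int_{|\omega|>Ln^2}|v|^2d\omega\le C/L,\qquad L\ge3.\tag{3.3}$$

Moreover, $\omega v'=-d\cdot v+i\omega F(x\mu)$, and $\|F(x\mu)\|_{L^2}\le C$ by (2.7). For $v_1(\omega)=v((1+2/\lambda)\omega)$ it follows that
$$\|v_1-v\|_{L^2}\le CLn^2/\lambda+CL^{-1/2}.$$
Thus $\|v_1-v\|_{L^2}\to0$, uniformly in $\mu$.

Let $\varphi$ be a smooth even probability density supported in $[-1,1]$, and put $\tilde v=\hat\varphi(\omega/\lambda)v_1$. By (2.5), the Fourier transform of $|\omega|^{-d}\tilde v$ is a polynomial of degree at most $n$ on a neighbourhood of $[-1,1]$. Hence $\int\tilde v\,\overline{Fz}\,d\omega=0$ for $z\in Z$, and

$$|\langle\mu,z\rangle|\le\|z\|\;\big\|\sigma_0^{1/2}(\cdot/\lambda)\,v-(\hat\varphi\,\sigma_0^{-1/2})(\cdot/\lambda)\,v_1\big\|_{L^2}.$$

Both multipliers are bounded and tend to one uniformly on $|\omega|\le Ln^2$. By (3.3) the last norm tends to zero and $\|\mu\|\to1$, uniformly in $\mu$. The assertion follows from (2.2). ∎

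## 4. Models in which no design attains the BLUE

### 4.1. Fractional smoothness

**Theorem 4.1.** *Let $n\to\infty$ and $\lambda/n^2\to0$. If $s>1$ is not an integer, then $\limsup_n\sup_\xi\operatorname{eff}(\xi)<1$.*

The obstruction is the positivity of a design. Certain least squares residuals have all their zeros in $[-1,1]$, whereas efficiency forces them to approach a Bessel function with zeros elsewhere.

**Proof.** Assume that $\operatorname{eff}(\xi)\to1$ along a subsequence, for designs $\xi$ depending on $n$. We use the variable $y=2n^2(1-x)$ and the entire function

$$E(y)=\sum_{j\ge0}\frac{(-y/4)^j}{j!\,\Gamma(j+1-s)}=\Big(\frac{\sqrt y}2\Big)^sJ_{-s}(\sqrt y).$$

Formula (2.4) makes sense for complex $k=nt$. By dominated convergence,

$$U_n(t,y):=n^{2s-1/2}\,u_{nt}\Big(1-\frac y{2n^2}\Big)\to2^{1-\nu}\sqrt\pi\;t^{1/2-2s}E(t^2y)\tag{4.1}$$

locally uniformly in $\operatorname{Re}t>0$ and $y\in\mathbb C$. The derivatives then converge as well.

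*Step 1: a family of test functions.* Fix $\tau>0$ and put $\zeta=1+\tau/(2n^2)$. By (2.3), the number $e_k(1/(\zeta-x))$ is a constant multiple of

$$\frac{\sqrt{k+\nu}\;\Gamma(k+1)}{\Gamma(k+1-s)}\int_{-1}^1\Big(\frac{1-x^2}{2(\zeta-x)}\Big)^k\frac{(1-x^2)^{-s}}{\zeta-x}\,dx .$$

Substitute $x=1-v/n$ and $k=nt$. The base of the $k$th power becomes $(1-v/(2n))/(1+\tau/(2nv))$, and it is at most $\zeta-\sqrt{\zeta^2-1}\le e^{-c/n}$. By dominated convergence the integral is asymptotic to
$$(n/2)^s\int_0^\infty e^{-t(v+\tau/v)/2}v^{-s-1}dv=2(n/2)^s\tau^{-s/2}\mathsf K_s(t\sqrt\tau),$$
where $\mathsf K_s$ is the Macdonald function.

Up to a factor independent of $k$, the numbers $e_k(1/(\zeta-x))$ therefore equal $c_k=n^{-1/2}\phi_n(k/n)$, where
$$\phi_n(t)\to\phi(t)=t^{s+1/2}\mathsf K_s(t\sqrt\tau).$$
The convergence is locally uniform in $\operatorname{Re}t>0$. By the bound on the base and Cauchy's estimates, all derivatives of $\phi_n$ decay exponentially as $t\to\infty$, uniformly in $n$.

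Put $r=\sum_{k>n}c_ku_k$. The series converges in $C^\infty[-1,1]$, since $u_k$ and its derivatives grow at most polynomially in $k$. By (2.7) we have $\zeta c_k=\alpha_kc_{k-1}+\beta_kc_{k+1}$, and the sum for $(\zeta-x)r$ telescopes:
$$(\zeta-x)\,r=\alpha_{n+1}c_nu_{n+1}-\beta_nc_{n+1}u_n\in\mathcal P_{n+1}.$$
Here $\beta_n\to1/2$ and $n(\alpha_{n+1}-\beta_n)\to s$. Using (4.1) and $a\mathsf K_s'(a)=-a\mathsf K_{s-1}(a)-s\mathsf K_s(a)$, we obtain

$$n^{2s-1}(y+\tau)\,r\to C_\tau\big(2yE'(y)+\kappa(\tau)E(y)\big),\qquad\kappa(\tau)=\sqrt\tau\,\frac{\mathsf K_{s-1}(\sqrt\tau)}{\mathsf K_s(\sqrt\tau)}.\tag{4.2}$$

The convergence is locally uniform in $y\in\mathbb C$, and $C_\tau>0$. Note that $\kappa(\tau)\sim\sqrt\tau$ as $\tau\to\infty$.

*Step 2: the least squares residual of $r$.* Let $\tilde r=r+q$, with $q\in\mathcal P_n$, be orthogonal to $\mathcal P_n$ in $L^2(\xi)$. Fix an integer $m>2s$. Up to a polynomial of degree less than $m$ we can write $q=\sum_{k=m}^nq_ku_k$.

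We need the following fact. Let $\psi_n\to\psi$ pointwise, where $\psi_n$ is a symbol of every negative order, and let $v=n^{-1/2}\sum_k\psi_n(k/n)b_k$. Then

$$\|A^{\pm1}v\|\to\|\psi\|_{L^2}.\tag{4.3}$$

Indeed, by (2.6), multiplication by $\lambda/\omega$ acts on $\psi_n$ as $\lambda/n^2$ times a difference quotient with smooth coefficients. Hence $\|(\lambda/\omega)^mv\|\to0$. On the other hand, (2.1) gives $|A^{\pm1}-1|\le\epsilon+C_\epsilon|\lambda/\omega|^m$ for every $\epsilon>0$.

Decompose any $\mu\in\mathcal H$ as $\mu'+z$ with $\mu'\in\mathcal P_n\xi$ and $z\in Z$. By (2.2), $\|z\|\le(1+o(1))\|\mu\|$. Let $\chi$ be a step equal to one on $[1,\infty)$. Then
$$\mu(\tilde r)=z(r)=\Big\langle Fz,\sum_k\chi(k/n)c_kb_k\Big\rangle,$$
and (4.3) gives

$$|\mu(\tilde r)|\le\big(\|\chi\phi\|_{L^2}+o(1)\big)\|\mu\|.\tag{4.4}$$

Taking $\mu=\sum q_ke_k$ shows that $\sum q_k^2$ is bounded. The functions equal to $\sqrt n\,q_k$ on $((k-1)/n,k/n]$, and to zero elsewhere, are thus bounded in $L^2(0,1)$. Let $q^*$ be a weak limit point. Apply (4.4) and (4.3) to $\mu=n^{-1/2}\sum\psi(k/n)e_k$ with $\psi\in C_c^\infty(0,\infty)$. This gives
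$$\Big|\int_0^1\psi q^*+\int_1^\infty\psi\phi\Big|\le\|\psi\|_{L^2}\|\chi\phi\|_{L^2}.$$
Letting $\chi$ tend to the indicator of $[1,\infty)$ and maximizing over $\psi$, we conclude that $q^*=0$.

For $j\ge m$ and $m\le k\le n$, formula (2.4) shows that the coefficient of $y^j$ in $U_n(k/n,y)$ is at most $C^j/(j!\,\Gamma(j+1-s))$ in absolute value. As a function of $t=k/n$ it converges pointwise, and hence in $L^2(0,1)$. By the weak convergence just proved, the terms of order $j\ge m$ in the Taylor series of $n^{2s-1}q$ have a sum which tends to zero locally uniformly.

Put $R_n^\tau=C_\tau^{-1}n^{2s-1}(y+\tau)\tilde r\in\mathcal P_{n+1}$. With (4.2) we arrive at

$$R^\tau_n(y)=2yE'(y)+\kappa(\tau)E(y)+(y+\tau)\pi_n^\tau(y)+o(1),\tag{4.5}$$

where $\pi_n^\tau$ is a polynomial of degree less than $m$.

*Step 3: the polynomial term disappears.* For every $\tau$, the polynomial $R_n^\tau$ lies in the space of elements of $\mathcal P_{n+1}$ which are $\xi$-orthogonal to $\mathcal P_{n-1}$. This space has dimension two and does not depend on $\tau$. Combining (4.5) for two values of $\tau$ with different $\kappa(\tau)$, we find in it elements
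$$H_n=2yE'+h_n+o(1),\qquad\tilde H_n=E+\tilde h_n+o(1),$$
where $h_n$ and $\tilde h_n$ are polynomials of degree at most $m$.

Compare the Taylor coefficients of orders $m+1$ and $m+2$. They show that $H_n,\tilde H_n$ form a basis for large $n$, and that for each $\tau$
$$R_n^\tau=(1+o(1))H_n+(\kappa(\tau)+o(1))\tilde H_n.$$
Evaluating this identity and (4.5) at $y=-\tau$ gives
$$(1+o(1))\,h_n(-\tau)+(\kappa(\tau)+o(1))\,\tilde h_n(-\tau)=o(1).$$

Suppose that $(h_n,\tilde h_n)$ does not tend to zero. Dividing by its norm and passing to a subsequence, we obtain polynomials $(h,\tilde h)\ne(0,0)$ with $h(-\tau)+\kappa(\tau)\tilde h(-\tau)=0$ for all $\tau>0$. This is impossible because $\kappa(\tau)\sim\sqrt\tau$. Consequently $R_n^\tau\to2yE'+\kappa(\tau)E$ locally uniformly.

*Step 4: zeros.* If $R_n^\tau=(y-y_0)p$ with $y_0\in\mathbb C$, then
$$\int\frac{(y-y_0)|p|^2}{y+\tau}\,d\xi=0,$$
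because $\tilde r$ is orthogonal to $\bar p$. Hence $y_0\in[0,\infty)$. By Hurwitz's theorem, $2yE'+\kappa(\tau)E$ has no zeros outside $[0,\infty)$. Dividing by $\kappa(\tau)$ and letting $\tau\to\infty$, we see that the same holds for $E$.

The function $E$ has order $1/2$ and $E(0)\ne0$. By Hadamard's theorem, $E(y)=E(0)\prod_i(1-y/y_i)$ with all $y_i>0$. The numbers $\Gamma(j+1-s)$, $j\ge0$, must then all have the same sign. But they are negative for $j=\lfloor s\rfloor-1$ and positive for $j=\lfloor s\rfloor$. This contradiction proves the theorem. ∎

The last step recovers Hurwitz's classical result that $J_{-s}$ has nonreal zeros; see Watson (1944), §15.27. Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.1.** *Let $n\to\infty$ and $\lambda/n^2\to0$. There are designs with efficiency tending to one if and only if $s\in[0,1]\cup\{2,3,4,\dots\}$.*

### 4.2. The critical scale

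**Theorem 4.2.** *Let $\rho(t)=e^{-|t|}$, $n\to\infty$ and $\lambda\asymp n^2$. Then $\limsup_n\sup_\xi\operatorname{eff}(\xi)<1$.*

**Proof.** Use the variable $y=\lambda(1-x)\in[0,2\lambda]$ and the kernel $\frac12e^{-|y-y'|}$. Integration by parts shows that the measure
$$\mu_p=(p-p'')\,dy+(p-p')(0)\,\delta_0+(p+p')(2\lambda)\,\delta_{2\lambda}$$
satisfies $\langle\mu_p,\mu\rangle=\mu(p)$. Hence $Z^\perp=\{\mu_p:p\in\mathcal P_n\}$, and
$$\|\mu_p\|^2=\int_0^{2\lambda}(p^2+p'^2)\,dy+p(0)^2+p(2\lambda)^2.$$
The norm of $\mathcal H$ is dual to this Sobolev norm. Multiplication by $g=1/(1+y)$ is therefore bounded on $\mathcal H$, uniformly in $\lambda$.

For a small fixed $c>0$ put $j=\lfloor c\sqrt{2\lambda}\rfloor$ and
$$\phi_n(y)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^4,\qquad y=2\lambda\sin^2\vartheta.$$
Then $\phi_n\in\mathcal P_{n-1}$ and $\phi_n\le C(1+y)^{-2}$ on $[0,2\lambda]$. Moreover, $\phi_n\to\phi=(\sin(c\sqrt y)/(c\sqrt y))^4$. For $p=(a+by)\phi_n$ with $a^2+b^2=1$, the norm $\|\mu_p\|$ is bounded, by Markov's inequality in $L^2$.

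Assume that $\operatorname{eff}(\xi)\to1$ along a subsequence. Each $\mu_p$ is the projection of a unique $h\xi$ with $h\in\mathcal P_n$, and $\|h\xi-\mu_p\|\to0$. Since $h$ depends linearly on $(a,b)$, we can choose $(a,b)$ so that $h$ vanishes at $y=-1$. Then $gh\xi\in\mathcal P_n\xi$, and so there is $q\in\mathcal P_n$ with $\|g\mu_p-\mu_q\|\to0$.

The polynomials $p$ and $q$ are uniformly bounded on $[0,2\lambda]$. As $n^2\asymp\lambda$, Bernstein's growth estimate bounds them by $Ce^{C\sqrt{|y|}}$ on $\mathbb C$. Along a subsequence they converge to entire functions, again denoted by $p=(a+by)\phi$ and $q$. With $p_*=p-p''$ these satisfy
$$(1+y)(q-q'')=p_*,\qquad(q-q')(0)=(p-p')(0).$$
For entire functions $u$ of this growth, $(u-u')(0)=\int_{-\infty}^0e^y(u-u'')\,dy$. It follows that

$$p_*(-1)=0,\qquad\int_{-\infty}^0e^y\,y\,\frac{p_*(y)}{1+y}\,dy=0.\tag{4.6}$$

For $y\le0$, the product formula for the sine gives $\phi>0$ and $|\phi^{(i)}|\le c^{2i}\phi$. Hence $\phi_*=\phi-\phi''$ is positive there, and
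$$p_*=\phi_*\cdot(a+b\psi),\qquad\psi=y-2\phi'/\phi_*,\qquad\psi'=1+O(c^4)>0.$$
The first condition in (4.6) now implies that $b\ne0$ and that $p_*(y)/(1+y)$ has a constant strict sign for $y\le0$. This contradicts the second condition. ∎

## 5. Examples

**Example 5.1 (singular kernels).** For $\rho(t)=|t|^{-\alpha}$ with $0<\alpha<1$, formula (1.2) gives the density $(1-x^2)^{(\alpha-1)/2}$ for all $n$ and $\lambda$. For the logarithmic kernel, which lies on the boundary of (S), it gives the arcsine density. These are the exactly optimal designs of Dette, Pepelyshev and Zhigljavsky (2013).

**Example 5.2 (exponential kernel).** For $K(u,v)=e^{-\lambda|u-v|}$ we have $s=1$, $d=0$ and
$$w(x)\propto\lambda^2+\frac{n^2}{1-x^2}.$$
In the limit $h\to0$ the fitted polynomial passes through the two end observations. Applying Theorems 3.1, 3.2 and 4.2 to subsequences gives a complete answer for this kernel: as $n\to\infty$,
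$$\sup_\xi\operatorname{eff}(\xi)\to1\quad\Longleftrightarrow\quad|\log(\lambda/n^2)|\to\infty .$$

**Example 5.3 (Matérn kernels).** For smoothness $\alpha>0$ we have $S(\omega)\propto(1+\omega^2)^{-\alpha-1/2}$, and
$$w(x)\propto\Big(\lambda^2+\frac{n^2}{1-x^2}\Big)^{\alpha+1/2}.$$
If $\lambda=o(n^2)$, the BLUE can be attained asymptotically exactly for $\alpha\le1/2$ and for $\alpha=3/2,5/2,\dots$. In particular, it cannot be attained for Whittle's kernel, where $\alpha=1$.

**Example 5.4 (powered exponential and long-memory kernels).** Let $\lambda=o(n^2)$. For $\rho(t)=e^{-|t|^\alpha}$ with $0<\alpha<2$ we have $s=(1+\alpha)/2$, so the BLUE can be attained asymptotically if and only if $\alpha\le1$. For $\rho(t)=(1+|t|)^{-\alpha}$ with $0<\alpha<1$ we have $s=1$ and $d=(1-\alpha)/2$, and Theorem 3.1(b) applies.

## 6. Conclusions

In polynomial regression, the equality between the LSE with an optimal design and the BLUE is not confined to the logarithmic and power kernels. It holds asymptotically for a large class of stationary errors, and the design can be read off from the spectral density without solving a nonconvex problem. It fails for noninteger $s>1$ when $\lambda=o(n^2)$, and it can fail when $n$ is of order $\sqrt\lambda$.

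The results give no rates of convergence. The impossibility theorems concern the least favourable linear combination of the parameters and do not determine the size of the loss. The critical scale has been treated only for the exponential kernel.

## Appendix: Proofs of the auxiliary results

**Proof of Lemma 3.1.** Put $\Delta(x)=n^{-1}\sqrt{(1-x^2)_+}+n^{-2}$. Then $\Delta(x)\asymp\Delta(x')$ whenever $|x-x'|\le\Delta(x)$. We use the inequality of Lebed' (1957) and Potapov (1960): for every real $c$ and all $p\in\mathcal P_n$,
$$\|\Delta^{c+1}p'\|_{L^2(-1,1)}\le C_c\|\Delta^cp\|_{L^2(-1,1)}.$$

Fix an integer $m>s$. Extend $p$ across $\pm1$ by a reflection of order $m$, and cut the extension off smoothly within distance $n^{-2}$. For fixed $a\in[0,s]$, the resulting function $u$ satisfies

$$\int_{\mathbb R}|u^{(j)}|^2\Delta^{2j-2a}dx\le C\int_{-1}^1p^2\Delta^{-2a}dx,\qquad j\le m.\tag{A.1}$$

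We claim that $\int|\hat u|^2|\omega|^{2a}d\omega$ has the same bound. For integer $a$ this is (A.1). For $a=j+\alpha$ with $0<\alpha<1$, the integral is a constant multiple of
$$\iint\frac{|u^{(j)}(x)-u^{(j)}(x')|^2}{|x-x'|^{1+2\alpha}}\,dx\,dx'.$$
The region $|x-x'|\ge\max(\Delta(x),\Delta(x'))$ contributes at most $C\int|u^{(j)}|^2\Delta^{-2\alpha}$. Its complement contributes at most $C\int|u^{(j+1)}|^2\Delta^{2-2\alpha}$. The claim follows from (A.1).

By (2.1), $|\omega|^{2s}A^{-2}\asymp|\omega|^{2s}+\lambda^{2(s-d)}|\omega|^{2d}$. Apply the claim with $a=s$ and $a=d$, and use $\Delta\ge\sqrt{1-x^2}/n$. This gives
$$\int|\hat u|^2|\omega|^{2s}A^{-2}d\omega\le C\int_{-1}^1p^2\big(\Delta^{-2s}+\lambda^{2(s-d)}\Delta^{-2d}\big)dx\le Cn^{2s}\int p^2w\,dx.$$
Since $\mu(p)=\mu(u)$, Parseval's identity and the Cauchy–Schwarz inequality complete the proof. ∎

For Lemma 3.2 we need a way to pass from powers of operators to general functions.

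**Lemma A.1.** *Let $\Psi$ be positive on $[1,\infty)$, and let $\log\Psi(e^t)$ be uniformly continuous on $[0,\infty)$. For every sufficiently large integer $m$ there is a function $\eta_0$, with $\eta_0(\epsilon)\to0$ as $\epsilon\to0$, which has the following property. If $P,Q\ge1$ are self-adjoint, $\|T\|\le2$ and*
$$\|Q^mTP^{-m}-T\|\le\epsilon,\qquad\|P^mT^*Q^{-m}-T^*\|\le\epsilon,$$
*then $\|\Psi(Q)^{\pm1}T\,\Psi(P)^{\mp1}-T\|\le\eta_0(\epsilon)$.*

**Proof.** The modulus of continuity $\varpi$ of $\log\Psi(e^t)$ satisfies $\varpi(t)\le1+Lt$ for some $L$. Take $m>L$ and $h>0$. Decompose $T$ into blocks $T_{ab}$ by the spectral projections of $\log Q$ for $[ah,(a+1)h)$ and of $\log P$ for $[bh,(b+1)h)$.

For $a\ge b+2$,
$$e^{m(a-b-1)h}\|T_{ab}\|\le\|Q^mT_{ab}P^{-m}\|\le\|T_{ab}\|+\epsilon.$$
The second hypothesis treats $b\ge a+2$ in the same way. Thus $\|T_{ab}\|\le C_h\epsilon\,e^{-m|a-b|h}$ for $|a-b|\ge2$.

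The corresponding block of $\Psi(Q)^{\pm1}T\Psi(P)^{\mp1}-T$ has norm at most $C_h\epsilon\,e^{-(m-L)|a-b|h}$. For $|a-b|\le1$ its norm is at most $2(e^{2\varpi(2h)}-1)$. Summing over the diagonals gives the bound $6(e^{2\varpi(2h)}-1)+C_h\epsilon$. Let $\eta_0(\epsilon)$ be the infimum of this bound over $h$. ∎

**Proof of Lemma 3.2.** We use commutator estimates of the kind familiar from semiclassical analysis [see, e.g., Zworski (2012)], with the small parameter $\hbar=\lambda/n^2$. Consider the multiplication operators
$$Y=\lambda/\omega\quad\text{and}\quad P=1+Y^2\ \text{ on }L^2(\mathbb R),\qquad Q=1+\lambda^2(1-x^2)/n^2\ \text{ on }L^2(w_s).$$
Define $\Psi(1+\omega^{-2})=\sigma(\omega)^{1/2}$ and $\Psi(1)=1$. Then $A=\Psi(P)$ and $G=\Psi(Q)$. By (S), the function $\Psi$ satisfies the assumption of Lemma A.1. Fix an admissible $m\ge s$.

*Matrices.* Identify a function with its coefficients in $(b_k)$ or $(p_k)$, and a symbol with the diagonal matrix $\psi(k/n)$. Let $V$ be the shift $k\mapsto k+1$, and put
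$$\nabla=\frac{\lambda}{2in}(V-V^{-1}).$$
Let $\mathcal W^j$ be the class of sums $\sum_l\psi_lV^l$, over a fixed finite set of $l$, with symbols $\psi_l$ of order $j$. The elements of $\mathcal W^0$ are uniformly bounded, and $\mathcal W^i\mathcal W^j\subset\mathcal W^{i+j}$. By the mean value theorem,

$$[\nabla,W]\in\hbar\,\mathcal W^j\qquad\text{for }W\in\mathcal W^j.\tag{A.2}$$

Only indices $k\ge cn$, for some $c>0$, occur below. On these indices (2.6) and (2.10) read

$$Y=a\nabla a\ \text{ with }a(t)=(t+\nu/n)^{-1/2},\qquad Q=1+\nabla^2+\hbar^2W_0\ \text{ with }W_0\in\mathcal W^0.\tag{A.3}$$

For fixed $n$ these are bounded band matrices. In particular, the ranges of $\psi$ and $T_\psi^*$ in $L^2(\mathbb R)$ lie in the domain of $P^m$.

*Two estimates.* For $0\le j\le2m$ we claim that

$$\|W\nabla^jv\|\le C\|P^mv\|\quad(W\in\mathcal W^{-j}),\qquad\|W\nabla^jv\|\le C\|Q^mv\|\quad(W\in\mathcal W^0),\tag{A.4}$$

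for $v$ in the domain of $P^m$ and in $L^2(w_s)$, respectively.

For the first estimate, (A.2) and (A.3) show that $W\nabla^j-Wa^{-2j}Y^j$ is a sum of terms $W_i\nabla^i$ with $i<j$ and $W_i\in\mathcal W^{-j}$. As $Wa^{-2j}\in\mathcal W^0$ and $\|Y^jv\|\le\|P^mv\|$, the estimate follows by induction on $j$.

For the second, substitute $\nabla^2=Q-1-\hbar^2W_0$ repeatedly. This expresses $W\nabla^j$ as a sum of terms $W'Q^i$ with $i\le m$ and $W'\nabla Q^i$ with $i<m$, where $W'\in\mathcal W^0$. It thus suffices to prove $\|\nabla\chi v\|\le C\|Qv\|$ for a step $\chi$. The identity $\nabla^2\chi=\chi\nabla^2+2\nabla[\nabla,\chi]-[\nabla,[\nabla,\chi]]$ gives
$$\|\nabla\chi v\|^2=\langle\nabla^2\chi v,\chi v\rangle\le C\|Qv\|\|v\|+C\|v\|\|\nabla\chi v\|,$$
which implies the required bound.

*(a)* By (A.2) and (A.3), both $[P^m,\chi]$ and $[Q^m,\chi]$ have the form $\hbar\sum_{j\le2m}W_j\nabla^j$. The symbols of the $W_j$ have support in a fixed compact set, because $\chi$ is eventually constant. By (A.4), Lemma A.1 applies to $T=\chi$ with $\epsilon=O(\hbar)$, once for the pair $(P,P)$ and once for $(Q,Q)$.

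*(b)* In the same way,
$$Q^mT_\psi-T_\psi P^m=\sum_{i=1}^m\binom mi\,\psi\cdot(1-t^{-2i})\,\nabla^{2i}+(\hbar+n^{-1})\sum_{j\le2m}W_j\nabla^j,$$
with compactly supported symbols in the $W_j$. For small $\delta$ we have $|\psi\cdot(1-t^{-2i})|\le C\delta\,\psi_0$, where $\psi_0$ is a fixed symbol of compact support. By (A.4),
$$\|Q^mT_\psi P^{-m}-T_\psi\|\le C\delta+o(1),$$
with $C$ independent of $\delta$ and $\psi$. The matrix of $P^mT_\psi^*-T_\psi^*Q^m$ has the same form, and the second estimate in (A.4) gives the other hypothesis of Lemma A.1. This proves (b).

*(c)* Put $b=s-d$. By (2.1) it suffices to bound $Q^{b/2}T_\psi P^{-b/2}$. This is the value at $\zeta=b$ of the analytic family
$$\Theta(\zeta)=Q^{\zeta/2}\,T_{\psi t^{b-\zeta}}\,P^{-\zeta/2},\qquad0\le\operatorname{Re}\zeta\le2m,$$
which is bounded on the strip for each fixed $n$.

On the line $\operatorname{Re}\zeta=0$ we have $\|\Theta(\zeta)\|\le C$, because $b\le s$. On the line $\operatorname{Re}\zeta=2m$ the symbol $\psi t^{b-\zeta}$ has order $-2m$, with constants growing polynomially in $|\operatorname{Im}\zeta|$. Hence the matrix of $Q^mT_{\psi t^{b-\zeta}}$ is $\sum_{j\le2m}W_j\nabla^j$ with $W_j\in\mathcal W^{-2m}$. By (A.4), $\|\Theta(\zeta)\|$ is bounded on this line by a polynomial in $|\operatorname{Im}\zeta|$, uniformly in $n$. The three lines theorem, applied to $e^{\zeta^2}\Theta(\zeta)$, completes the proof. ∎

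## References

Bickel, P. J. and Herzberg, A. M. (1979). Robustness of design against autocorrelation in time I. *Ann. Statist.* **7** 77–95.

Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. *Ann. Statist.* **23** 1029–1047.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. *Ann. Statist.* **41** 143–176.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2014). "Nearly" universally optimal designs for models with correlated observations. *Comput. Statist. Data Anal.* **71** 1103–1112.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Ann. Statist.* **44** 113–152.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. *Ann. Statist.* **47** 1928–1959.

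Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Ann. Math. Statist.* **25** 252–272.

Kruskal, W. (1968). When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.* **39** 70–75.

Lebed', G. K. (1957). Inequalities for polynomials and their derivatives. *Dokl. Akad. Nauk SSSR* **117** 570–572.

Máté, A., Nevai, P. and Totik, V. (1987). Strong and weak convergence of orthogonal polynomials. *Amer. J. Math.* **109** 239–281.

Potapov, M. K. (1960). Some inequalities for polynomials and their derivatives. *Vestnik Moskov. Univ. Ser. I Mat. Mekh.* no. 2, 10–20.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37** 66–89.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer, New York.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

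Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press.

Zworski, M. (2012). *Semiclassical Analysis*. Amer. Math. Soc., Providence, RI.
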